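\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}

\title{Noether Undone: What Gradient Flow Conserves, Inertia Forgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetries give gradient flow \emph{conserved quantities}, and these make a network remember its initialization. A diagonal linear network that starts with large weights ends as a kernel predictor. Persistent noise and weight decay are known to remove this memory.

We prove that \emph{inertia} alone removes it. Start Nesterov's flow with friction $\alpha/t$ at a late time $t_0$, from an interpolating network of arbitrary size, with a Gaussian velocity of order $1/t_0$. Let $t_0\to\infty$ and then $t/t_0\to\infty$. For every $\alpha\in(0,2)$, with high probability the layers become perfectly balanced and the network recovers a $k$-sparse target in $\R^d$ \emph{exactly} from $n=O(k\log^5d)$ samples, provided that $n\le\sqrt d$. Every kernel method needs $\Omega(d)$ samples. For $k=1$ the velocity is isotropic. For $k>1$ we project out fewer than $n$ of its directions. The threshold is sharp: for $\alpha>2$ a small velocity has only a small effect.

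The cause is a second family of conserved quantities, the adiabatic invariants of the oscillating residual.
\end{abstract}

\section{Introduction}
An over-parametrized network can fit its training set in many ways, and only some of them generalize. Much of the theory of neural networks asks which feature of the training algorithm makes the choice. Several answers are known.

One answer is the scale of the initialization. Under gradient flow (GF), large networks stay close to their linearization and behave like kernel methods \cite{jacot,chizat}. The standard test case is the diagonal linear network. There a small initialization selects a sparse interpolant, while a large one selects the interpolant of least Euclidean norm \cite{woodworth}.

A second answer is a slow drift along the set of interpolants after the data have been fitted. Label noise causes such a drift \cite{blanc,haochen}. Li, Wang and Arora \cite{lwa} showed that, in the limit of small steps, it takes a diagonal network from the kernel regime to exact sparse recovery. Weight decay has a similar effect \cite{lyu,boursier}, and oscillations caused by finite steps can reduce sharpness \cite{alp}. Das et al.\ \cite{das} measure how fast various mechanisms make a network forget its initialization.

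The role of momentum is less clear. It can speed up the drift due to noise \cite{cowsik} and amplify the effect of a finite step \cite{ghosh}. It has been proposed as a way to shorten the phase after interpolation \cite{muscarnera}, and it provably helps on a specially designed classification task \cite{jelassi}. The closest result to ours is due to Papazov, Pesme and Flammarion \cite{papazov}. For diagonal networks with constant friction they describe the limit of a bounded trajectory in terms of its final imbalance. They prove that a small amount of inertia makes this imbalance smaller than the initial one. This does not give recovery from a large initialization.

\paragraph{Symmetries.} GF remembers its initialization because of a symmetry. Scaling one layer up and the next one down leaves the predictor unchanged, and as a result the imbalance between the layers is conserved \cite{dhl}. G\l uch and Urbanke \cite{gu} placed such laws in the framework of Noether's theorem and extended them to dynamics with inertia. There the imbalance is no longer constant (see also \cite{tanaka,marcotte}). They controlled it for frictionless dynamics by combining the scaling symmetry with the time symmetry. They asked how it behaves under Nesterov's flow, and whether conservation laws matter for generalization.

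\paragraph{Our contribution.} We combine the same two symmetries and find that, under weak friction, the conservation laws of one erase those of the other. Theorem~\ref{thm:main} shows that a single, arbitrarily small initial velocity takes a diagonal network out of the kernel regime and to the exact sparse target. The number of samples is optimal up to logarithmic factors. After the start there is no noise, weight decay or discretization error. To our knowledge this is the first such guarantee for inertia alone.

The proof has four parts.
(i) Time symmetry gives one adiabatic invariant per sample, and these invariants generate a regularizer. This mechanism is classical in mechanics \cite{rubin,takens,bornemann}, and we only add friction to it.
(ii) The invariants can break at eigenvalue crossings and resonances. Scaling symmetry shows that this almost never happens.
(iii) The regularizer is neither convex nor smooth, but each of its wrong equilibria is unstable.
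(iv) Friction $\alpha/t$ contracts phase space too slowly for unstable equilibria to capture a set of positive measure.

As in \cite{lwa}, the result concerns an iterated limit. We do not bound how large $t_0$ must be.

\section{Learning Setup And Main Result}
Let $\varphi(w)\in\R^n$ be the vector of residuals of a smooth model with parameters $w$. Let $L=\frac12\|\varphi\|^2$ be the loss and $M=\{\varphi=0\}$ the set of interpolants. We study the flow of \cite{su} with a general friction constant $\alpha>0$:
\begin{equation}\label{eq:flow}
\ddot w+\frac{\alpha}{t}\dot w+\nabla L(w)=0,\qquad w(t_0)=w_0\in M,\qquad \dot w(t_0)=\xi/t_0 .
\end{equation}
The energy $\frac12\|\dot w\|^2+L$ does not increase, so the training loss never exceeds $\|\xi\|^2/(2t_0^2)$.

Write $B=D\varphi$ for the Jacobian and $H=BB^T$ for the tangent kernel. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $e_l$, and put $\omega_l=\sqrt{\lambda_l}$. We call $w$ \emph{regular} if the $\lambda_l$ are positive and distinct. At a regular point of $M$ the vectors $u_l=B^Te_l/\omega_l$ form an orthonormal basis of the normal space. They are eigenvectors of $\nabla^2L$ with eigenvalues $\lambda_l$.

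\paragraph{Diagonal networks.} The parameters are $w=(a,b)\in\R^{2d}$. The predictor is linear with coefficients $\beta$, and the \emph{imbalances} are $Q_i$, where
\[
\beta_i=\tfrac12(a_i^2-b_i^2),\qquad Q_i=a_ib_i .
\]
This is the usual two-layer network in rotated coordinates. Its layer weights are $(a_i\pm b_i)/\sqrt2$, their product is $\beta_i$, and the difference of their squares is $2Q_i$.

The data matrix $X\in\R^{n\times d}$ has independent standard Gaussian entries. Its rows are the inputs, and we denote its \emph{columns} by $x_1,\dots,x_d$. The target $\beta^*$ is fixed and has support $S$ of size $k\ge1$. The labels are $y=X\beta^*$. Hence
\[
\varphi(w)=X\beta-y,\qquad H=\sum_i\rho_i\,x_ix_i^T,\qquad \rho_i:=a_i^2+b_i^2=2\sqrt{\beta_i^2+Q_i^2}.
\]

\paragraph{The initial velocity.} Fix $\sigma>0$ and $m\le n$. We draw $\xi$ from $N(0,\sigma^2I_{2d})$ and remove its components along $u_{m+1}(w_0),\dots,u_n(w_0)$. For $m=n$ nothing is removed.

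\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $Ck\log^5d\le n\le\sqrt d$, let $\alpha,\sigma>0$, and assume that either
\[
\text{\rm(a)}\ \ k=1\text{ and }m=n,\qquad\text{or}\qquad \text{\rm(b)}\ \ m=\lfloor cn/\log d\rfloor .
\]
With probability at least $1-1/d$ over $X$, for almost every $w_0\in M$ with $\lambda_1<4\lambda_n$, the following holds with probability at least $1-3/n$ over $\xi$. As $t_0\to\infty$, the solution $w(\tau t_0)$ of \eqref{eq:flow} converges to a curve $\bar w(\tau)\in M$, locally uniformly in $\tau\ge1$. Moreover:
\begin{enumerate}
\item[\rm(i)] If $\alpha<2$, then $\bar w(\tau)$ converges as $\tau\to\infty$ to a point with $\beta=\beta^*$ and $Q_1=\dots=Q_d=0$.
\item[\rm(ii)] If $\alpha>2$, then $\|\bar w(\tau)-w_0\|\le2\|\xi\|/(\alpha-2)$ for all $\tau$.
\end{enumerate}
\end{theorem}

``Almost every'' refers to the volume on the smooth part of $M$, which has dimension $D=2d-n$.

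\paragraph{Implications.} The condition on $w_0$ holds in the kernel regime. Take any interpolating $\beta$, for instance the one of least norm, and let all $Q_i$ equal a large number $Q$. Then $H/(2Q)$ is close to $XX^T$, whose condition number is close to $1$ with high probability. GF would stay at such a point forever. For $\alpha<2$ the flow \eqref{eq:flow} finds $\beta^*$, however large $Q$ is and however small $\sigma$ is.

No kernel method can do this, by a standard argument (see e.g.\ \cite{lwa}). Its output lies in a space of functions of dimension at most $n$ that does not depend on the labels. The $d$ coordinate functions are orthonormal under the input distribution. By Bessel's inequality, their average squared distance from that space is at least $1-n/d$.

\section{Time Symmetry Leads To An Implicit Regularizer}
In this section $\varphi$ is an arbitrary smooth map.

\paragraph{Symmetry.} Suppose that $B$ is constant and that there is no friction. Then the residual splits into $n$ oscillators with frequencies $\omega_l$, and each can be shifted in time separately. So each has its own conserved energy. When $B$ varies slowly, the quantity that survives is the ratio of energy to frequency, called the \emph{action}.

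\paragraph{Conserved Quantity.} Let $w_0$ be regular and let $V_0$ be the component of $\xi$ tangent to $M$. Define
\begin{equation}\label{eq:actions}
J_l=\frac{\langle\xi,u_l(w_0)\rangle^2}{2\omega_l(w_0)},\qquad
\Phi(w)=\sum_lJ_l\,\omega_l(w),\qquad
\Sigma(w)=\sum_l\frac{J_l}{\omega_l}\,e_le_l^T .
\end{equation}
At regular points $d\Phi=\frac12\tr(\Sigma\,dH)$. Let $B'[V]$ be the derivative of $B$ in the direction $V$. The \emph{slow system} is
\begin{equation}\label{eq:slow}
\frac{dw}{d\tau}=\tau^{-\alpha/2}V,\qquad
\frac{dV}{d\tau}=-\frac{\alpha}{2\tau}V-\tau^{-\alpha/2}\bigl(\nabla\Phi+B^T\nu\bigr),
\end{equation}
started from $(w_0,V_0)$ at $\tau=1$. The multiplier $\nu=H^{-1}(B'[V]V-B\nabla\Phi)$ keeps $w$ on $M$.

\begin{proposition}\label{prop:average}
Let $(\bar w,\bar V)$ solve \eqref{eq:slow} on $[1,T]$. Assume that $\bar w$ is always regular, and that along $\bar w$ each function $\omega_i+\omega_j-\omega_l$ (with $i=j$ allowed) has only simple zeros. Then $w(\tau t_0)\to\bar w(\tau)$ uniformly on $[1,T]$ as $t_0\to\infty$.
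\end{proposition}

\begin{proof}
\emph{Variables.} Put $\epsilon=1/t_0$, $\tau=\epsilon t$, $\delta=\epsilon\tau^{-\alpha/2}$ and $\kappa=\alpha/(2t)$. Both $\delta$ and $\kappa$ are $O(\epsilon)$. Write $\dot w=\delta v$ and $\varphi(w)=\delta q$. Then \eqref{eq:flow} gives $\dot v=-\kappa v-B^Tq$ and $\dot q=\kappa q+Bv$. Decompose $v=V+B^T\zeta$ with $BV=0$. Differentiating these two relations, we get
\[
\dot q=H\zeta+\kappa q,\qquad \dot\zeta=-q-\kappa\zeta+\delta\Gamma,\qquad
\dot V=-\kappa V-\delta\bigl(B'[v]^T\zeta+B^T\Gamma\bigr),
\]
where $H\Gamma=B'[v]V-BB'[v]^T\zeta$. Let $q_l,\zeta_l$ be the coordinates in the basis $e_l(w)$, chosen continuously along the trajectory. Set
\[
\psi_l=q_l+\mathrm i\,\omega_l\zeta_l,\qquad I_l=|\psi_l|^2/(2\omega_l).
\]
Initially $(w,V,I)=(w_0,V_0,J)$. The $\tau$-derivatives of $w$, $V$ and $I$ are polynomials in $(q,\zeta)$ of degree at most $1$, $2$ and $3$. Their coefficients are smooth in $(\tau,w,V)$ and do not depend on $\epsilon$.

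\emph{Averaging.} Suppose that $(w,V,I)$ stays in a compact set on which $w$ is regular. Then $\dot\psi_l=-\mathrm i\omega_l\psi_l+O(\epsilon)$. A monomial $\chi$ in the $\psi_l$ and their conjugates therefore satisfies $\dot\chi=\mathrm i\Omega\chi+O(\epsilon)$, where $\Omega$ is a signed sum of frequencies. On an interval where $\Omega$ stays away from zero, integration by parts gives $\int f\chi\,d\tau=O(\epsilon)$ for every smooth $f(\tau,w,V)$.

Up to degree two, the only monomials with $\Omega=0$ are $1$ and $|\psi_l|^2$. A cubic monomial has $\Omega=0$ only at a resonance $\omega_i+\omega_j=\omega_l$. In the integrated equations we may thus replace $q_l^2$ by $\omega_lI_l$, $\zeta_l^2$ by $I_l/\omega_l$, and all other nonconstant monomials in the $q_l,\zeta_l$ by zero. The error is $O(\epsilon)$. This is always valid for $w$ and $V$, and it is valid for $I$ away from resonances.

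We have $B'[B^T\zeta]^T\zeta=\frac12\nabla_w(\zeta^TH\zeta)$. So the averaged equations for $(w,V)$ are \eqref{eq:slow}, with $I$ in place of $J$. Next,
\[
\dot I_l=\kappa\,\frac{q_l^2-\lambda_l\zeta_l^2}{\omega_l}
+\delta\,\frac{\zeta_l\langle e_l,H\Gamma\rangle}{\omega_l}+\delta\,\partial_wI_l[v],
\]
where $\partial_w$ is taken at fixed $(q,\zeta)$. Only terms of degree two can have a nonzero average. The first term averages to zero. The part of $H\Gamma$ that is linear in $\zeta$ is $(B'[V]B^T-BB'[V]^T)\zeta$. This matrix is skew-symmetric, so the second term averages to zero. The quadratic part of $\partial_wI_l[v]$ is
\[
\frac{\lambda_l\zeta_l^2-q_l^2}{2\lambda_l}\,d\omega_l[V]
+\frac{q_l\langle de_l[V],q\rangle}{\omega_l}+\omega_l\zeta_l\langle de_l[V],\zeta\rangle .
\]
It averages to zero because $de_l[V]\perp e_l$. Hence the averaged $I$ is constant.

\emph{Passing resonances.} Let $\tau_*$ be the supremum of the times up to which $(w,V,I)\to(\bar w,\bar V,J)$ uniformly. Near this reference curve the $\tau$-derivatives are bounded independently of $\epsilon$. So for some $\eta>0$ and all small $\epsilon$, the functions $(w,V,I)$ are uniformly Lipschitz and stay in a compact regular set up to time $\tau_*+\eta$.

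Every subsequential limit solves \eqref{eq:slow} with a continuous $I(\tau)$ in place of $J$, and agrees with the reference curve up to $\tau_*$. These limits have uniformly Lipschitz velocities. Since the zeros are simple, we can shrink $\eta$ so that no limit has a resonance in $(\tau_*,\tau_*+\eta]$. On that interval $I$ is constant, hence equal to $J$. By uniqueness for \eqref{eq:slow}, the limit is the reference curve. Thus $\tau_*=T$, and convergence holds on $[1,T]$.
\end{proof}

\paragraph{Implications.} The network moves on $M$ as a particle in the potential $\Phi$, a weighted sum of square roots of Hessian eigenvalues. The energy $E=\frac12\|V\|^2+\Phi$ of the slow system satisfies
\begin{equation}\label{eq:energy}
\frac{dE}{d\tau}=-\frac{\alpha}{2\tau}\|V\|^2,\qquad E(1)=\tfrac12\|\xi\|^2 .
\end{equation}
Apart from its linear friction term, \eqref{eq:slow} is Hamiltonian. It therefore multiplies the Liouville volume on the tangent bundle of $M$ by $\tau^{-\alpha D/2}$, where $D=\dim M$. For fixed $J$ and any measurable set $\mathcal A$,
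\begin{equation}\label{eq:liouville}
\operatorname{vol}\{(w_0,V_0):(w(\tau),V(\tau))\text{ is defined and lies in }\mathcal A\}\le\tau^{\alpha D/2}\operatorname{vol}(\mathcal A).
\end{equation}

\section{Scaling Symmetry Leads To Regular Trajectories}
From now on we consider diagonal networks, and $w$ denotes a solution of the slow system. We assume the following properties of $X$, which hold almost surely:
\begin{itemize}
\item Any $n$ columns are linearly independent.
\item If $|A|<n$ and $S\not\subset A$, then $y\notin\operatorname{span}\{x_i:i\in A\}$.
\item Any $n(n+1)/2$ of the matrices $x_ix_i^T$ span the symmetric matrices.
\end{itemize}
If $H$ is singular, then fewer than $n$ of the $\rho_i$ are nonzero. The first two properties then give
\begin{equation}\label{eq:singular}
w\in M,\quad \det H(w)=0\quad\Longrightarrow\quad\beta=\beta^* .
\end{equation}

\paragraph{Symmetry.} A hyperbolic rotation of $(a_i,b_i)$ preserves $\beta_i$. In terms of the layer weights this is the usual rescaling.

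\paragraph{Generator.} The generator is $(a_i,b_i)\mapsto(b_i,a_i)$. It is tangent to $M$ and changes $H$ at the rate $4Q_ix_ix_i^T$. We have $d-1\ge n(n+1)/2$. Hence $w\mapsto H$ is a submersion from $M$ to the symmetric matrices wherever $H$ is invertible and at most one $Q_i$ vanishes.

\paragraph{Implications.} We use standard facts about semialgebraic sets \cite{bcr,yomdin}. Such a set is a finite union of smooth semialgebraic manifolds. If it is bounded and has dimension $r$, then it is covered by $O(\eta^{-r})$ balls of radius $\eta$, and its $r$-dimensional volume in any ball of radius $\eta$ is $O(\eta^r)$. The next proof follows the classical argument that collisions in celestial mechanics are improbable \cite{saari}.

\begin{lemma}\label{lem:generic}
Fix $J\ge0$ with $J_1>0$. For almost every $(w_0,V_0)$, the solution of \eqref{eq:slow} exists for all $\tau\ge1$, is bounded, and satisfies the assumptions of Proposition~\ref{prop:average} for every $T$.
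\end{lemma}

\begin{proof}
Let $Z\subset M$ be the closed semialgebraic set of points that are not regular or have at least two vanishing imbalances. We claim that $\dim Z\le D-2$. By \eqref{eq:singular}, the points with singular $H$ form a set of dimension at most $n-1$. Elsewhere $M$ is a manifold. The vector $\partial/\partial a_i$ is tangent to it wherever $a_i=0$, and likewise for $b_i$. So two vanishing imbalances define a set of codimension two. On the rest of $M$ the map $H$ is a submersion, and symmetric matrices with a repeated eigenvalue have codimension two. This proves the claim.

We have $\Phi\ge J_1\sqrt{\tr H/n}$, which is at least a constant times $\|w\|$. By \eqref{eq:energy}, both $w$ and $V$ stay bounded. A maximal solution in $M\setminus Z$ can therefore end in finite time only by converging to $Z$.

Consider the initial conditions for which this happens before time $T$, with $E(1)\le E_0$ and $\operatorname{dist}(w_0,Z)\ge\eta_0$. For $\eta<\eta_0$, each of these orbits spends a time $\Omega(\eta)$ within distance $\eta$ of $Z$. The states of energy at most $E_0$ within that distance have volume $O(\eta^2)$. Integrating \eqref{eq:liouville} over $[1,T]$ shows that these initial conditions have volume $O(\eta)$, hence zero. Now take a countable union over $T,E_0,\eta_0$.

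Finally, let $R=\omega_i+\omega_j-\omega_l$. Since $H$ is a submersion, $dR\ne0$ on $M\setminus Z$. The states with $R=0$ and $dR[V]=0$ thus form a submanifold of codimension two. The orbits of a smooth flow that meet such a submanifold form a null set.
\end{proof}

\section{Sparsity Leads To Unstable Equilibria}
Let $\mu=C_0\sqrt{\log d/n}$ with a large absolute constant $C_0$. With probability at least $1-1/d$,
\begin{equation}\label{eq:design}
\tfrac n2\le\|x_i\|^2\le2n,\qquad |\langle x_i,x_j\rangle|\le\mu n\ \ (i\ne j),\qquad \|z\|\le\mu\|z\|_1\ \ (z\in\ker X).
\end{equation}
The first two bounds follow from Bernstein's inequality and a union bound. The third follows from Gordon's escape theorem \cite[Theorem 9.4.7]{vershynin}. It states that, with probability at least $1-2e^{-\Omega(n)}$, $\ker X$ misses a given subset of the unit sphere whose Gaussian width is at most a small constant times $\sqrt n$. The unit vectors with $\|z\|_1\le1/\mu$ have width at most $\mu^{-1}\sqrt{2\log(2d)}$.

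We assume \eqref{eq:design} from now on. We choose the constant $c$ in Theorem~\ref{thm:main} so that $m=\lfloor(18\mu)^{-2}\rfloor$ in case (b). For large $C$, the assumption on $n$ gives
\begin{equation}\label{eq:constants}
\sqrt k\,\mu\le\tfrac12,\qquad \sqrt\mu\le\frac1{200\log n},\qquad m\ge36k\log n,\qquad m>1024\sqrt k\,\mu n\log n .
\end{equation}

\begin{definition}[Admissible actions]
We call $J$ \emph{admissible} if $J_l>0$ for $l\le m$, $J_l=0$ for $l>m$, and some positive multiple of $J$ satisfies
\begin{equation}\label{eq:admissible}
\max_lJ_l\le8\log n,\qquad \sum_{l\le r}J_l\ge\frac r2-\log n\quad(1\le r\le m).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:kick}
If $w_0$ is regular and $\lambda_1<4\lambda_n$, then $J$ is admissible with probability at least $1-3/n$.
\end{lemma}

\begin{proof}
The variables $\xi_l=\langle\xi,u_l\rangle/\sigma$, $l\le m$, are independent standard Gaussians. After multiplication by $2\omega_1(w_0)/\sigma^2$, we have $\xi_l^2\le J_l\le2\xi_l^2$. A union bound gives $\max_l\xi_l^2\le4\log n$, except with probability $2/n$. Since $\mathbb E\,e^{1/2-\xi_l^2}=\sqrt{e/3}<1$, the sequence $\exp\sum_{l\le r}(\frac12-\xi_l^2)$ is a supermartingale. It exceeds $n$ with probability at most $1/n$.
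\end{proof}

A trajectory may approach an eigenvalue crossing as $\tau\to\infty$, so we need a notion of equilibrium at such points too. When $H(w)$ is invertible, let $\K(w)$ be the convex hull of the matrices $\Sigma$ in \eqref{eq:actions}, taken over all ordered orthonormal eigenbases. The map $\K$ is locally bounded and has a closed graph. Given $\Sigma$ and $\nu$, put
\[
c_i=x_i^T\Sigma x_i\ge0,\qquad g_i=\langle x_i,\nu\rangle .
\]
At a regular point, the components of $\nabla\Phi+B^T\nu$ are $(c_i+g_i)a_i$ and $(c_i-g_i)b_i$.

\begin{definition}[Wrong equilibria]
A point $w\in M$ with $\beta\ne\beta^*$ is a \emph{wrong equilibrium with multiplier $\nu$} if, for some $\Sigma\in\K(w)$,
\begin{equation}\label{eq:stationary}
(c_i+g_i)a_i=(c_i-g_i)b_i=0\qquad\text{for all }i.
\end{equation}
\end{definition}

The next lemma plays the role of the null space property in compressed sensing \cite{cdd}. Here the weights $c_i$ depend on the point, through eigenvectors that we cannot control. Let
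\[
c_{\max}(w)=\max\{x_i^T\Sigma x_i:\ i\in S,\ \Sigma\in\K(w)\}.
\]

\begin{lemma}\label{lem:unstable}
Let $J$ be admissible. At every wrong equilibrium, $\max_{i\in S}|g_i|>2c_{\max}(w)$.
\end{lemma}

\begin{proof}
The claim is invariant under scaling $(J,\nu)$, so assume \eqref{eq:admissible}. Let $z=\beta-\beta^*$, a nonzero element of $\ker X$. Multiply the two expressions in \eqref{eq:stationary} by $a_i$ and $b_i$, and sum over $i\notin S$. Since $\sum_ig_iz_i=0$, we get
\[
\Psi:=\sum_{i\notin S}c_i\rho_i=-2\sum_{i\notin S}g_iz_i=2\sum_{i\in S}g_iz_i\le2\|z_S\|_1\max_{i\in S}|g_i| .
\]
It suffices to prove that $\Psi>4c_{\max}\|z_S\|_1$ for every $\Sigma\in\K(w)$. As $\Psi$ is linear in $\Sigma$, we may assume that $\Sigma$ comes from a single eigenbasis.

Put $H_S=\sum_{i\in S}\rho_ix_ix_i^T$ and $\pi_l=e_l^TH_Se_l/\lambda_l$. Since $H_S\preceq H$ and $H_S$ has rank at most $k$,
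\begin{equation}\label{eq:psi}
\Psi=\sum_lJ_l\,\omega_l(1-\pi_l),\qquad 0\le\pi_l\le1,\qquad \sum_l\pi_l=\tr(H^{-1}H_S)\le k .
\end{equation}
Let $N=\sum_{i\notin S}|z_i|$. By \eqref{eq:design} and \eqref{eq:constants}, $\|z_S\|_1\le\frac12\|z\|_1$. Hence $N>0$, $\|z\|\le2\mu N$ and $\|z_S\|_1\le2\sqrt k\,\mu N$. The matrix $G=2\sum_{i\notin S}|z_i|x_ix_i^T$ satisfies $G\preceq H$ and
\begin{equation}\label{eq:G}
\tr G\ge nN,\qquad \|G\|_F^2\le4\bigl(4n^2\|z\|^2+\mu^2n^2N^2\bigr)\le(9\mu nN)^2 .
\end{equation}

\emph{Case (b).} The $m$ largest eigenvalues of $G$ sum to at most $9\sqrt m\,\mu nN\le nN/2$. The others therefore sum to at least $nN/2$, which gives $\omega_m^2\ge\lambda_m(G)\ge N/2$. From \eqref{eq:psi},
\[
\Psi\ge\omega_m\Bigl(\frac m2-\log n-8k\log n\Bigr)\ge\frac{m\,\omega_m}4 .
\]
Since $J_l=0$ for $l>m$, we have $c_{\max}\le16n\log n/\omega_m$. Thus $4c_{\max}\|z_S\|_1\le256\sqrt k\,\mu n\log n\cdot\omega_m$. By \eqref{eq:constants} this is less than $\Psi$.

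\emph{Case (a).} Say $S=\{1\}$. Let $\omega_l'=\sqrt{\lambda_l(G)}\le\omega_l$. By \eqref{eq:G}, $\omega_1'\le3\sqrt{\mu nN}$ and $\sum_l\omega_l'\ge\tr G/\omega_1'$. Summation by parts and \eqref{eq:admissible} give $\sum_lJ_l\omega_l'\ge\frac12\sum_l\omega_l'-\omega_1'\log n$. Hence
\[
\Psi\ge\tfrac12\sum_l\omega_l'-9\omega_1'\log n
\ge\sqrt{nN}\Bigl(\frac1{6\sqrt\mu}-27\sqrt\mu\log n\Bigr)>32\sqrt{nN}\log n .
\]
On the other hand, $z_1x_1=-\sum_{i\ne1}z_ix_i$. By Cauchy--Schwarz, $\langle e,z_1x_1\rangle^2\le\frac N2\,e^THe$ for every vector $e$. This means that $z_1^2\,x_1^TH^{-1}x_1\le N/2$. Therefore
\[
c_{\max}|z_1|\le8\log n\cdot|z_1|\,x_1^TH^{-1/2}x_1\le8\log n\cdot\|x_1\|\sqrt{N/2}\le8\sqrt{nN}\log n .\qedhere
\]
\end{proof}

Lemma~\ref{lem:unstable} provides an unstable coordinate at each wrong equilibrium. If this coordinate kept changing along a trajectory, the alternating forces could still confine the motion. The next lemma will exclude that. It is a genericity argument in the spirit of \cite{dil}.

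\begin{lemma}\label{lem:finite}
Fix an admissible $J$. For almost every $X$ satisfying \eqref{eq:design}, each wrong equilibrium has exactly one multiplier, and only finitely many multipliers occur.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:unstable} and \eqref{eq:stationary}, every wrong equilibrium has $a_i=b_i=0$ for some $i\in S$. Fix $i\in S$ and all columns other than $x_i$. On the set
\[
W=\{w\in\R^{2d}:\ a_i=b_i=0,\ \det H\ne0\},
\]
the functions $H$, $\Phi$ and $Y(w)=X\beta(w)$ do not depend on $x_i$. The label vector $y$ still has a density, because $\beta_i^*\neq0$.

Partition $W$ into finitely many smooth semialgebraic manifolds on which the pattern of equalities among the $\lambda_l$ is constant. On each such manifold $W'$ the $\lambda_l$ are smooth, and $d\lambda_l=e^T\,dH\,e$ for every unit eigenvector $e$ of $\lambda_l$. So $d\Phi=\frac12\tr(\Sigma\,dH)$ along $W'$ for every $\Sigma\in\K(w)$. Condition \eqref{eq:stationary} therefore implies
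\begin{equation}\label{eq:lagrange}
d\Phi+\langle\nu,dY\rangle=0\quad\text{on }T_wW' .
\end{equation}
The pairs $(w,\nu)\in W'\times\R^n$ satisfying \eqref{eq:lagrange} form a semialgebraic set. On each smooth piece of it the form $\langle\nu,dY\rangle$ is exact, so $\sum_ld\nu_l\wedge dY_l=0$. An isotropic subspace of $\R^{2n}$ has dimension at most $n$. Hence the map $(w,\nu)\mapsto(Y,\nu)$ has rank at most $n$ on each piece, and its image has dimension at most $n$.

It follows that for almost every $y$ only finitely many $\nu$ occur with $Y=y$. For a fixed $w$, the solutions $\nu$ of \eqref{eq:lagrange} form an affine space. Being finite, it has at most one point.
\end{proof}

\section{Weak Friction Leads To Exact Recovery}
Let $0<\alpha<2$. Use the time $s=\frac2{2-\alpha}\tau^{1-\alpha/2}$, which tends to infinity with $\tau$, and put $\gamma=\alpha/(2-\alpha)$. With primes denoting $d/ds$, the slow system becomes $w'=V$ and
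\begin{equation}\label{eq:ab}
a_i''+\frac\gamma sa_i'=-(c_i+g_i)a_i,\qquad b_i''+\frac\gamma sb_i'=-(c_i-g_i)b_i .
\end{equation}
The factor in \eqref{eq:liouville} is a constant times $s^{\gamma D}$.

\paragraph{Conserved Quantity.} Following \cite{gu}, pair the equation of motion with the generator of the scaling symmetry. The multiplier cancels, and we obtain
\begin{equation}\label{eq:charge}
Q_i''+\frac\gamma sQ_i'+2c_iQ_i=2a_i'b_i' .
\end{equation}
Through $c_i$, the conserved actions exert a restoring force on the quantity that GF conserves.

\begin{proposition}\label{prop:converge}
Let $J$ be admissible and assume the conclusion of Lemma~\ref{lem:finite}. For almost every $(w_0,V_0)$, the solution $w(s)$ converges to one of the $2^k$ points $w^*$ with $\beta=\beta^*$ and $Q=0$.
\end{proposition}

\begin{proof}
Consider a solution as in Lemma~\ref{lem:generic}.

\emph{Step 1: There are long intervals of slow motion.} Since $E'=-\frac\gamma s\|V\|^2$, we have $\int\|V\|^2\,ds/s<\infty$. The $\omega_l$ are the singular values of $B$, which is linear in $w$. So $\nabla\Phi$ is bounded, and $\|V\|^2$ is a Lipschitz function of $s$. We claim that for every $j\ge1$ there are arbitrarily large $s_j$ with
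\[
\|V\|\le1/j\quad\text{on}\quad\mathcal I_j=[s_j,\ s_j+j\log s_j].
\]
Otherwise, divide a half-line at the points $r_{p+1}=r_p+j\log r_p$. Each piece contains a time with $\|V\|>1/j$, so it contributes $\Omega(1/r_{p+1})$ to the integral. But $r_p=O(p\log p)$, and the integral would diverge. We choose the $\mathcal I_j$ disjoint, with $s_j\to\infty$ and $j\log s_j\le s_j$.

\emph{Step 2: Each $w^*$ is a strict local minimum of $\Phi$ on $M$.} Let $w\in M$ be close to $w^*$, and put $\rho=\sum_{i\notin S}\rho_i$. By \eqref{eq:design}, $\|\beta-\beta^*\|_1\le\rho$. So $H(w)\succeq(1-O(\rho))H(w^*)$, and $\omega_l(w)\ge\omega_l(w^*)-O(\rho)$ for $l\le k$.

Some $i\notin S$ has $\rho_i\ge\rho/d$, and $x_i$ is linearly independent of the columns in $S$. Hence $\omega_{k+1}(w)=\Omega(\sqrt\rho)$, whereas $\omega_{k+1}(w^*)=0$. As $J_{k+1}>0$, we get $\Phi(w)>\Phi(w^*)$ for small $\rho>0$.

If $\rho=0$ and $w\ne w^*$, then $\beta=\beta^*$ and $Q\ne0$. In that case $H(w)\succeq H(w^*)$, both have rank $k$, and $H(w)$ has the larger trace. Again $\Phi(w)>\Phi(w^*)$.

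\emph{Step 3: If $\liminf_j\min_{\mathcal I_j}\|\beta-\beta^*\|=0$, then $w(s)$ converges to some $w^*$.} Along a subsequence, there are unit intervals in $\mathcal I_j$ on which $w$ converges uniformly to a point $\hat w$ with $\beta=\beta^*$. Let $U=\{i:Q_i(\hat w)\ne0\}$. Integrating \eqref{eq:charge} over these intervals gives $\int c_i\,ds\to0$ for $i\in U$. Pick times in them at which $\sum_{i\in U}c_i\to0$, and pass to a limit of the eigenbases. We obtain an ordered eigenbasis of $H(\hat w)$ with $e_l\perp x_i$ for all $l\le m$ and $i\in U$.

At $\hat w$ we have $\rho_i=0$ outside $S\cup U$. So for $l\le m$ the vector $\lambda_le_l=H(\hat w)e_l$ lies in the span of the $k$ columns in $S$. Since $m>k$, this forces $\lambda_m=0$. The range of $H(\hat w)$ is then contained in the span of $e_1,\dots,e_m$. But for $i\in U$ this range contains $x_i$, which is orthogonal to that span. Hence $U$ is empty and $\hat w$ is one of the points $w^*$.

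The energy thus decreases to $\Phi(w^*)$. By Step 2, the minimum of $\Phi$ on the intersection of $M$ with any small sphere around $w^*$ is larger than $\Phi(w^*)$. The solution is inside this sphere at arbitrarily late times, and eventually it cannot cross it. So $w(s)\to w^*$.

\emph{Step 4: Otherwise, one fixed coordinate is unstable throughout $\mathcal I_j$.} Suppose that Step 3 does not apply. Then, for some rational $\eta,E_0>0$, the energy is at most $E_0$ and all late $w(\mathcal I_j)$ lie in the compact set
\[
\mathcal C=\{w\in M:\ \|\beta-\beta^*\|\ge\eta,\ \Phi\le E_0\}.
\]
By \eqref{eq:singular}, $\Sigma$ and $\nu$ are uniformly bounded on these intervals.

Take any sequence of unit intervals, one in each $\mathcal I_j$, and translate them to $[0,1]$. Along a subsequence, $w$ converges uniformly to a point $\hat w$, and $(\Sigma,\nu)$ converges weakly in $L^2$. The limit of $\Sigma$ takes values in the compact convex set $\K(\hat w)$. Since $V\to0$ uniformly, the left-hand sides of \eqref{eq:ab} tend to zero as distributions. So $\hat w$ is a wrong equilibrium. By Lemma~\ref{lem:finite}, the weak limit of $\nu$ is constant and equals its multiplier.

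Group the wrong equilibria in $\mathcal C$ by their multipliers. This gives finitely many disjoint compact sets. We have just shown that $w(\mathcal I_j)$ is within $o(1)$ of their union. It is connected, so along a subsequence it is within $o(1)$ of a single one, with multiplier $\nu^*$.

Choose $i\in S$ to maximize $|\langle x_i,\nu^*\rangle|$, and put $g^*=\langle x_i,\nu^*\rangle$. By Lemma~\ref{lem:unstable} and the closed graph of $\K$, we have $g^*\ne0$ and $c_i\le|g^*|/2+o(1)$ on $\mathcal I_j$. Moreover, $f=g_i-g^*$ tends weakly to zero along every sequence of unit subintervals. We assume that $g^*<0$. If not, use $b_i$ in place of $a_i$ and $-f$ in place of $f$.

\emph{Step 5: That coordinate must be extremely small.} Remove the last unit of $\mathcal I_j$, and define
\[
h(s)=\int_0^1(1-u)f(s+u)\,du .
\]
Then $h=o(1)$ and $h'=-f+\int_0^1f(s+u)\,du=-f+o(1)$, uniformly on $\mathcal I_j$. So \eqref{eq:ab} reads
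\[
a_i''+\frac\gamma sa_i'=(P+h')a_i,\qquad P=|g^*|-c_i+o(1)\ge|g^*|/3 .
\]
Put $r=a_i'-ha_i$. Then $r'=Pa_i-(h+\gamma/s)(r+ha_i)$. For some $\theta>0$ and all large $j$,
\begin{equation}\label{eq:cone}
(a_ir)'=r^2+Pa_i^2+o(1)(a_i^2+r^2)\ \ge\ \theta(a_i^2+r^2)\ \ge\ 2\theta|a_ir| .
\end{equation}
Where $a_ir$ is positive, it grows exponentially forward in time. Where it is negative, its modulus grows exponentially backward in time. It is also bounded. Hence $|a_ir|=O(s_j^{-\theta j})$ on the middle unit interval of $\mathcal I_j$. Integrating \eqref{eq:cone} over that interval gives $\int a_i^2\,ds=O(s_j^{-\theta j})$. For large $j$, we thus have $|a_i|\le s^{-\gamma D-2}$ on at least half of it. Consequently the set of times
\begin{equation}\label{eq:times}
\Bigl\{s:\ w(s)\in\mathcal C,\ \ \min_{i\in S}\min\bigl(|a_i(s)|,|b_i(s)|\bigr)\le s^{-\gamma D-2}\Bigr\}
\end{equation}
has infinite length.

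\emph{Step 6: This happens only on a null set.} Near $\mathcal C$ the set $M$ is a manifold, and each $a_i$ and $b_i$ has a nonzero differential on it wherever it vanishes. So at time $s$, the states of energy at most $E_0$ that satisfy the conditions in \eqref{eq:times} have volume $O(s^{-\gamma D-2})$. By \eqref{eq:liouville}, they come from initial conditions of volume $O(s^{-2})$. This is integrable in $s$. By Fubini's theorem, the set \eqref{eq:times} has finite length for almost every initial condition of energy at most $E_0$. There are countably many pairs $(\eta,E_0)$, so Step 3 applies to almost every solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds \eqref{eq:design} hold with probability at least $1-1/d$. By Fubini's theorem, for almost every such $X$ the conclusion of Lemma~\ref{lem:finite} holds for almost every admissible $(J_1,\dots,J_m)$. For these $J$, Lemma~\ref{lem:generic} applies to almost every $(w_0,V_0)$. If $\alpha<2$, so does Proposition~\ref{prop:converge}.

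Almost every $w_0$ is regular. Given such a $w_0$, the vectors $(J_1,\dots,J_m)$ and $V_0$ are independent and have densities. We apply Fubini's theorem again and use Lemma~\ref{lem:kick}. For almost every $w_0$ with $\lambda_1<4\lambda_n$, the above conclusions then hold with probability at least $1-3/n$ over $\xi$.

Proposition~\ref{prop:average} gives the convergence to $\bar w$, and Proposition~\ref{prop:converge} gives (i). For (ii), equation \eqref{eq:energy} shows that $\|V\|\le\|\xi\|$. The length of $\bar w$ is therefore at most $\|\xi\|\int_1^\infty\tau^{-\alpha/2}d\tau=2\|\xi\|/(\alpha-2)$.
\end{proof}

\section{Conclusions}
In this model, conservation laws decide whether the network generalizes. Under GF the conserved imbalances keep a large network in the kernel regime. Under weak friction the conserved actions drive the imbalances to zero and select the sparse target. The usual choice $\alpha=3$ lies on the side of the threshold where the initialization is remembered.

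Several questions remain open.

\paragraph{Remaining cases.} Theorem~\ref{thm:main} does not determine the long-time limit at $\alpha=2$. For $k\ge2$ it does not cover an isotropic velocity, because we cannot bound the contribution of the softest modes to $c_{\max}$.

\paragraph{Rates.} The theorem gives $\|\beta(t)-\beta^*\|\le\eta$ on $[Tt_0,T't_0]$ when $T$ is large, $T'>T$ is arbitrary, and $t_0$ is large enough. It gives no bound on $T$ or $t_0$, and it makes no claim about $t\to\infty$ at fixed $t_0$.

\paragraph{Discrete algorithms.} Our results are for the continuous flow. The mechanism needs the oscillations to persist, so it may depend on how much damping a discretization adds.

\paragraph{Other architectures.} Proposition~\ref{prop:average} holds for every smooth model. It would be interesting to know what $\Phi$ selects in matrix factorization and in nonlinear networks.

\end{document}
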